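# The Price of a Width-Independent Sharpness: Lower Bounds for Warm-up in Linear and ReLU Networks Outside μP

Claude

*Autonomous unpublished manuscript*

## Abstract

Under μP, the top Hessian eigenvalue (the sharpness) follows nearly the same curve at every width, a property that Noci et al. (2024) call *Super Consistency*. They also observed that warm-up helps other parametrizations, and proposed step-size tuners as a route to learning rate transfer there. We ask how far such tuning can go. We study full-batch gradient descent on the squared loss, allow any step sizes below a constant divided by the current sharpness, and charge a run its cumulative training loss.

Under the standard parametrization, a bias-free network with $L$ layers and width $N$ must pay $\Omega(N^{L/(L-1)})$ to fit the data with a width-independent sharpness. We prove this for linear networks on full-rank data and for ReLU networks on one example. In both cases, a warm-up of fixed length needs a loss spike of size $\Omega(N^L)$. The cumulative bound also holds for ReLU networks on centered full-rank data with binary labels, if large steps are taken only while the data are fit.

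For linear networks on one example the exponent is optimal at every depth, and the price under the NTK parametrization has order $N$. In the two-layer linear model of Noci et al., we obtain a lower bound with no assumption on the step sizes and with an optimal constant.

## 1 Introduction

Large networks are expensive to tune, so one would like a small network to predict the learning rate of a large one. The maximal update parametrization (μP) often makes this possible (Yang and Hu, 2021; Yang et al., 2022). Noci et al. (2024) offered a geometric explanation. Under μP the sharpness settles at a level that depends on the learning rate and hardly at all on the width. Under the NTK parametrization (NTP) and the standard parametrization (SP), the curves of different widths separate.

There is an obvious way to try to remove this difference. Warm-up pushes the sharpness down until it matches the step size (Gilmer et al., 2021; Kalra and Barkeshli, 2024), whatever its initial value. Noci et al. report that warm-up improves transfer under SP (their App. B.2). They close by suggesting tuners that exploit the edge of stability to obtain transfer under other parametrizations. If a schedule could produce a width-independent sharpness cheaply, Super Consistency would not need μP at all.

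We show that, in the settings below, no schedule can. The natural cost is the area under the training loss curve. When the loss stays bounded, a lower bound on this area is also a lower bound on the number of steps. All results concern full-batch gradient descent, the squared loss and networks without biases. A run is *stable* if step size times sharpness stays below a constant.

Our contributions are the following.

- **A superlinear lower bound under SP** (Theorem 3.1). A stable run that fits the data with sharpness below $cN^{1/(L-1)}$ has cumulative loss $\Omega(N^{L/(L-1)})$. This covers linear networks on full-rank data and ReLU networks on one example. It covers ReLU networks on centered full-rank data with binary labels under an extra condition on large steps.
- **A trade-off between length and spike** (Corollary 3.2). In the first two settings, a stable warm-up of $T$ steps to a width-independent learning rate, ending at a fit, satisfies $T^{L-1}\times(\text{peak loss})=\Omega(N^L)$.
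- **Matching upper bounds** (Theorem 4.1). For linear networks on one example we find the order of the price. Under SP with $L\ge3$ it jumps from $N$ to $N^{L/(L-1)}$ as the target sharpness falls through $N^{1/(L-1)}$. With output scale $\gamma\le c\sqrt N$, the price of a fixed target below the initial value is $N/\gamma^2$. It is therefore bounded only at the μP scale.
- **No assumption on step sizes at depth two** (Theorem 5.1). In the two-layer linear model, the price of a bounded sharpness under SP is at least $(1-o(1))N^2/(16D)$, where $D$ is the input dimension. This is attained for $D=1$.

Section 6 discusses consequences and limitations. Related work is in App. A, and the proofs are in Apps. B–D.

## 2 Background and Definitions

We consider networks with $L\ge2$ weight matrices,
$$f(x)=W_L\,\phi(W_{L-1}\cdots\phi(W_1x)),\tag{1}$$
where $W_1\in\mathbb R^{N\times D}$, $W_L\in\mathbb R^{1\times N}$, the other matrices are $N\times N$, and $\phi$ is the identity or the ReLU. The loss is
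$$\mathcal L=\tfrac12\sum_{\mu=1}^n r_\mu^2,\qquad r_\mu=f(x_\mu)-y_\mu,$$
and the sharpness is $\lambda=\lambda_{\max}(\nabla^2\mathcal L)$. For the ReLU, derivatives are taken with the activation pattern frozen and $\phi'(0)=0$, as in automatic differentiation.

The depth and the data are fixed while $N\to\infty$. *One example* means $n=D=1$ and $x=y=1$. With a single input only $W_1x$ matters, so $D=1$ is a normalization.

**Parametrizations.** Under SP, the entries of $W_1$ are independent $\mathcal N(0,1/D)$ and all other entries are independent $\mathcal N(0,1/N)$.

In the *$\gamma$-family*, all entries are $\mathcal N(0,1)$ and the output is multiplied by $\gamma^{-1}N^{-(L-1)/2}D^{-1/2}$. Following Noci et al., the learning rate is then $\eta_t\gamma^2$ and the sharpness is $\lambda_{\max}(\gamma^2\nabla^2\mathcal L)$. NTP is $\gamma=1$ and μP is $\gamma=\gamma_0\sqrt N$.

**Runs and their cost.** A *run* is a sequence
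$$\theta_{t+1}=\theta_t-\eta_t\nabla\mathcal L(\theta_t),\qquad 0\le t<T .$$
We write $\mathcal L_t$ and $\lambda_t$ for the loss and sharpness at $\theta_t$. The run is *$K$-stable* if $\eta_t\ge0$ and $\eta_t\lambda_t\le K$ for all $t<T$.

The step sizes may depend on the width, the data and the whole initialization. The class therefore contains every schedule, line search or curvature-aware tuner that respects this one inequality. Training at the edge of stability has $\eta_t\lambda_t\approx2$ (Cohen et al., 2021), and a larger $K$ leaves room for catapults.

The *cost* of a run is $\mathcal C=\sum_{t=0}^T\mathcal L_t$. A point *fits* the data if $|r_\mu|\le1/2$ for all $\mu$. The *price* of a target sharpness $\Lambda$ is
$$\mathcal P_K(\Lambda)=\inf\{\mathcal C:\ \text{the run is $K$-stable, }\theta_T\text{ fits, and }\lambda_T\le\Lambda\}.$$
"With high probability" means with probability tending to one over the initialization.

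## 3 Warm-up under the Standard Parametrization

Under SP the initial sharpness has order $N$, so a width-independent learning rate becomes stable only after the sharpness has dropped by a factor of order $N$. We consider three settings.

- **(a)** The network is linear, the inputs span $\mathbb R^D$, and $\max_\mu|y_\mu|\ge1$.
- **(b)** The network is ReLU and there is one example.
- **(c)** The network is ReLU, the inputs span $\mathbb R^D$ and sum to zero, and the labels are $\pm1$. Here we consider only runs in which every step with $\eta_t>N^{-1/(L-1)}$ starts from a point that fits.

**Theorem 3.1 (Lower bound under SP).** *In each setting there is $c>0$, depending only on $L$ and the data, such that the following holds with high probability under SP. For every $K\ge1$ and every $K$-stable run for which $\theta_T$ fits and $\lambda_T\le cN^{1/(L-1)}$,*
$$\sum_{t<T}\mathcal L_t\ \ge\ \frac{c}{K^2}\,N^{L/(L-1)}.$$
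*In settings (a) and (b), this remains true with $\mathcal L_t$ replaced by $\min\{\mathcal L_t,\mathcal L_t^{1/(L-1)}\}$.*

The last statement shows that large spikes are an inefficient way to pay. Bounding each term by the largest one gives the following.

**Corollary 3.2 (Length against spike).** *In setting (a) or (b), fix $K\ge1$ and a peak learning rate $\bar\eta>0$. With high probability under SP, every $K$-stable run that ends at a fitting point with $\bar\eta\lambda_T\le K$ satisfies*
$$T^{L-1}\max_{t<T}\mathcal L_t\ \ge\ (c/K^2)^{L-1}N^L .$$

A warm-up with bounded loss thus needs a number of steps that is superlinear in the width. A warm-up of fixed length needs a spike of order at least $N^L$.

**Why the first layer is the bottleneck.** The first-layer features have squared norm of order $N$. While this remains so, the other $L-1$ layers must scale them down to an output of order one. Even the best way of sharing this task leaves a sharpness of order $N^{1/(L-1)}$. To get lower, the squared feature norm must fall by an amount of order $N$.

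Gradient descent shrinks the first layer relative to a later layer only by the *squared* length of the step in that later layer. Near a fit, a stable step has squared length $O(\mathcal L_t/\lambda_t)=O(\mathcal L_tN^{-1/(L-1)})$. Together these facts give the exponent.

The difficulty is that a tuner may leave the fit. Where the output is nearly zero, the Gauss–Newton matrix can be tiny, which would seem to permit huge steps. The next lemma rules this out by using the residual part of the Hessian.

**Lemma 3.3 (Speed limit).** *In setting (a), write $\sum_\mu r_\mu x_\mu=\rho u$ with $\rho\ge0$ and $\|u\|=1$, and let $s=\lambda_{\min}(\sum_\mu x_\mu x_\mu^\top)$. In setting (b), let $\rho=|r|$ and $u=s=1$. At any point, a gradient step with $\eta\ge0$ and $\eta\lambda\le K$ satisfies*
$$\|\Delta W_l\|_F^{\,L-1}\,\|\phi(W_1u)\|\ \le\ K^{L-1}\rho/s\qquad(2\le l\le L).$$

## 4 The Order of the Price in Deep Linear Networks

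We now show that the exponent cannot be raised, and compare parametrizations. On one example, the initial NTK of a linear network is $(L-1+o(1))N$ under SP and $L+o(1)$ in the $\gamma$-family. Under SP the flattest exact solutions have sharpness $L$.

**Theorem 4.1 (Tight bounds).** *Consider a linear network on one example, and fix $K>2$. With high probability the following hold, with constants that depend only on $L$, $K$ and, in part 3, $\Lambda$.*

1. *Under SP, $\mathcal P_K(\Lambda)\asymp N^{L/(L-1)}$ for $L+1\le\Lambda\le cN^{1/(L-1)}$.*
2. *Under SP with $L\ge3$, $\mathcal P_K(\Lambda)\asymp N$ for $CN^{1/(L-1)}\le\Lambda\le N$.*
3. *In the $\gamma$-family with $1\le\gamma\le c\sqrt N$, $\mathcal P_K(\Lambda)\asymp N/\gamma^2$ for each fixed $\Lambda\in(0,L)$. For each fixed $\Lambda>L$, a $K$-stable run that ends at a fitting point with $\lambda_T\ge\Lambda$ costs at least $cN/\gamma^2$.*

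**Two stages under SP.** For $L\ge3$, lowering the sharpness to $N$ costs as much, up to a constant, as lowering it to $CN^{1/(L-1)}$. One further constant factor raises the price polynomially. After that, a width-independent sharpness comes at no higher order of cost.

**Feature learning and the price.** Noci et al. argue that the sharpness adapts to the learning rate only when features are learned. Part 3 makes this quantitative for all stable schedules at once. Changing the sharpness by a constant factor, in either direction, costs at least of order $N/\gamma^2$.

**How the bounds are attained.** Our schedule makes the residual alternate in sign with a small fixed amplitude. The iterates then follow steepest descent of the sharpness along the solutions, as is known for related methods (Arora et al., 2022; Damian et al., 2023).

What is needed in addition is the cost of this flow as a function of the width. This requires control of the operator norms of the layers. We obtain it from a discrete Laplacian inequality, which shows that the total squared imbalance between consecutive layers never increases (Lemma C.3).

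## 5 Case Study: Two-Layer Linear Network

In the model analyzed by Noci et al., stability can be dropped altogether.

**Notation and assumptions.** The data matrix is $I_D$, the weights are $E\in\mathbb R^{D\times N}$ and $V\in\mathbb R^N$, and $\mathcal L=\frac12\|w-w_*\|^2$. In the $\gamma$-family,
$$w=\frac{EV}{\gamma\sqrt{ND}},\qquad e=\frac{EE^\top}{ND},\qquad v=\frac{V^\top V}{ND},\qquad \kappa=\frac{\gamma}{\sqrt{ND}} .$$
Under SP, $w=EV$, $e=EE^\top$, $v=V^\top V$ and $\kappa=1$. Noci et al. showed that $(w,e,v)$ obeys closed evolution laws. We extract from this system an inequality that holds whatever the step size. Define
$$Q=\operatorname{tr}(e^2)+v^2-2\kappa^2\|w\|^2 .$$

**Theorem 5.1 (Arbitrary step sizes).** *For every initial point and all real step sizes, $Q_t-Q_{t+1}\le2\kappa^2\|w_{t+1}-w_t\|^2$. Consequently,*
$$\mathcal C\ \ge\ \frac{Q_0-(D+1)\lambda_T^2}{16\kappa^2}.$$

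The steps may be huge or negative, and the run need not end at a fit. Inserting the initial values gives explicit bounds.

**Corollary 5.2.** *With high probability, every run in this model satisfies*
$$\mathcal C\ge(1-o(1))\frac{N^2}{16D}-\frac{D+1}{16}\lambda_T^2\quad\text{under SP},$$
$$\mathcal C\ge\frac{ND(D+1)}{16\gamma^2}\Big(\frac1{D^2}-\lambda_T^2-o(1)\Big)\quad\text{in the $\gamma$-family}.$$
*Under SP on one example, $\mathcal P_K(3)=(1+o(1))N^2/16$ for every $K>2$. Hence the constant $16$ is optimal.*

**Implications for NTP and SP.** The top NTK eigenvalue starts near $2/D$ in the $\gamma$-family. Under NTP, no step sizes bring the sharpness below a fixed number less than $1/D$ at cost $o(N)$. Under SP, the evolution laws do not depend on the width, and only the initial condition does. Erasing that initial condition costs order $N^2$.

## 6 Discussion & Conclusions

**On warm-up as a substitute for μP.** In our settings, the improvement that warm-up brings at moderate widths cannot be made uniform in the width at bounded cost. In Theorem 4.1, tuning does reach a width-independent sharpness under SP and NTP, but the price grows polynomially.

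**On the first layer.** Kalra and Barkeshli (2026) found experimentally that, with AdamW, the embedding learning rate accounts for most of the advantage of μP over SP. Our results concern a different optimizer, but they single out the same layer. In Theorem 4.1 with $L\ge3$, it alone is responsible for the jump from $N$ to $N^{L/(L-1)}$.

**On the design of tuners.** A tuner can always rescale its steps by $1/\lambda_t$, and its own hyperparameters may then transfer. What our bounds exclude is cheaply making the sharpness itself width-independent. To do that, a method must leave our assumptions, for example through per-layer rates or weight decay.

**Limitations.** We do not treat momentum, Adam, minibatches, normalization layers or the cross-entropy loss. We do not know whether the condition on large steps in setting (c) is needed. The upper bounds are for linear networks on one example. They match the cumulative loss only: our schedule uses many steps of small amplitude, and we do not claim that Corollary 3.2 is tight.

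# Appendix

## A Related Works

**Warm-up.** Gilmer et al. (2021) and Kalra and Barkeshli (2024) documented that warm-up lowers the sharpness. Alimisis et al. (2025) and Liu et al. (2025) prove that increasing step sizes help under generalized smoothness. Their lower bounds concern constant or non-increasing schedules on worst-case functions. Topollai and Choromanska (2026) study how warm-up length should scale with the training horizon. We know of no earlier lower bound in the width that covers all stable schedules.

**Learning rates outside μP.** Hayou (2025) proves that the optimal one-step learning rate of a linear network vanishes with the width under SP. Haas et al. (2025) study large learning rates under SP and the role of the loss function. The closest precursor of our NTP bound is the catapult analysis of Lewkowycz et al. (2020), in which a constant large step lowers the sharpness through a loss spike of order $N$. We show that this order of cost is unavoidable for every stable schedule in Theorem 4.1. Lemma C.1 refines the lazy training argument of Chizat et al. (2019) by counting squared residuals in place of path length.

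**Balance and flatness.** The conservation laws we use are due to Arora et al. (2018) and Du et al. (2018). Their erosion by large steps was studied at depth two by Wang et al. (2022) and Beneventano and Woodworth (2025). Bounding the sharpness by a geometric mean over layers, as in (3), goes back to Mulayoff and Michaeli (2020); see also Marion and Chizat (2024) and Fang et al. (2026).

The limiting flow in Lemma C.2, and the device of tracking a projection onto the solutions, come from Li et al. (2022), Arora et al. (2022) and Damian et al. (2023). We include the short proof that we need.

## B Proofs for Section 3

Throughout, $c$ and $C$ are positive constants that depend only on $L$ and the data.

### B.1 Preliminaries

Fix an input $x$. Let $S_l$ be the diagonal $0/1$ activation mask of layer $l$, with $S_l=I$ for linear networks. Define forward and backward vectors by
$$z_0=x,\quad z_l=S_lW_lz_{l-1},\qquad b_L=1,\quad b_l=S_lW_{l+1}^\top b_{l+1}\qquad(1\le l<L).$$
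Then $\nabla_{W_l}f(x)=b_lz_{l-1}^\top$, and $f(x)=b_l^\top z_l$ for $1\le l<L$. Put $G_l(x)=\|b_l\|^2\|z_{l-1}\|^2$.

With the masks frozen, $f$ is linear in each $W_l$. The diagonal block of the Hessian for $W_l$ is therefore $\sum_\mu\nabla_{W_l}f(x_\mu)\otimes\nabla_{W_l}f(x_\mu)$. This gives
$$\lambda\ge G_l(x_\mu),\qquad\|\nabla_{W_l}\mathcal L\|_F^2\le2\lambda\mathcal L .\tag{2}$$
Since $\|b_l\|\|z_l\|\ge|f(x_\mu)|$, it follows that
$$\lambda^{L-1}\ \ge\ \prod_{l=2}^LG_l(x_\mu)=\|z_1\|^2\prod_{l=2}^{L-1}\|b_l\|^2\|z_l\|^2\ \ge\ \|\phi(W_1x_\mu)\|^2\,|f(x_\mu)|^{2(L-2)} .\tag{3}$$

### B.2 Proof of Lemma 3.3

Evaluate all vectors at the input $u$. In both settings, $\sum_\mu r_\mu f(x_\mu)=\pm\rho f(u)$ as a function of the weights, with the $r_\mu$ held fixed. Hence
$$d_l:=\|\Delta W_l\|_F=\eta\rho\sqrt{G_l}.$$

In (a), the map $x\mapsto\nabla_{W_l}f(x)$ is linear, so the diagonal block has top eigenvalue at least $sG_l$. In (b) the same holds by (2). Thus
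$$d_l\sqrt{G_l}=\eta\rho G_l\le K\rho/s .\tag{4}$$

For $i<j$, let $R_{ij}=S_{j-1}W_{j-1}\cdots W_{i+1}S_i$, with $R_{i,i+1}=S_i$. Test the Hessian on the direction $(V_i,\pm V_j)/\sqrt2$ in layers $i$ and $j$, where $\|V_i\|_F=\|V_j\|_F=1$. The Gauss–Newton part is nonnegative. For a suitable sign, the residual part equals $\rho\,|b_j^\top V_jR_{ij}V_iz_{i-1}|$. Maximizing over $V_i$ and $V_j$ gives
$$\lambda\ \ge\ \rho\,\|b_j\|\,\|R_{ij}\|_{\rm op}\,\|z_{i-1}\| .$$

Now $R_{ij}z_i=z_{j-1}$ and $R_{ij}^\top b_{j-1}=b_i$. Apply the first identity with $(i,j)=(k,l)$ and the second with $(i,j)=(l,k)$. Multiplying by $\eta$,
$$d_l\|z_{k-1}\|\le K\|z_k\|\quad(k<l),\qquad d_l\|b_k\|\le K\|b_{k-1}\|\quad(k>l).$$
Chain the first inequality over $k=2,\dots,l-1$ and the second over $k=l+1,\dots,L$:
$$d_l^{\,l-2}\|z_1\|\le K^{l-2}\|z_{l-1}\|,\qquad d_l^{\,L-l}\le K^{L-l}\|b_l\| .$$
Their product is $d_l^{\,L-2}\|z_1\|\le K^{L-2}\sqrt{G_l}$. Multiply by $d_l$ and apply (4). ∎

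### B.3 Proof of Theorem 3.1

**Step 1: a potential.** In each setting we define a size $m$ of the first layer and a potential $p\le m$ such that
$$p_{t+1}\ \ge\ p_t-\|\Delta W_l\|_F^2\quad\text{for one fixed }l\ge2 .\tag{5}$$

*(a)* Let $m=\sigma_{\min}(W_1)^2$, and let $p$ be the $D$-th largest eigenvalue of $W_1W_1^\top-W_2^\top W_2$. We have $(\nabla_{W_1}\mathcal L)W_1^\top=W_2^\top\nabla_{W_2}\mathcal L$. So one step changes this matrix by $\Delta W_1\Delta W_1^\top-\Delta W_2^\top\Delta W_2$. Weyl's inequality gives both $p\le m$ and (5) with $l=2$.

*(b)* Let $m=\|\phi(W_1)\|^2$ and $p=m-\|W_L\|^2$. The function $h\mapsto\|\phi(h)\|^2$ is convex with gradient $2\phi(h)$, so $m_{t+1}\ge m_t-2\eta_trf$. Meanwhile $\|W_L\|^2$ changes by exactly $-2\eta_trf+\|\Delta W_L\|^2$. This gives (5) with $l=L$.

*(c)* Let $m=\|W_1\|_F^2$ and $p=m-\|W_L\|^2$. Both $\langle W_1,\nabla_{W_1}\mathcal L\rangle$ and $\langle W_L,\nabla_{W_L}\mathcal L\rangle$ equal $\sum_\mu r_\mu f(x_\mu)$. This gives (5) with $l=L$.

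At initialization, the law of large numbers gives $m\ge cN$ with high probability, while $\|W_2\|_{\rm op}$ and $\|W_L\|$ are at most $3$. Hence $p_0\ge2c_0N$ for a constant $c_0>0$. The rest of the proof is deterministic.

**Step 2: fitting points are sharp.** We claim that
$$\lambda^{L-1}\ge c\,m\quad\text{at every point that fits.}\tag{6}$$
In (a) and (b), some example has $|f(x_\mu)|\ge1/2$. Its input is nonzero, so $\|\phi(W_1x_\mu)\|^2\ge cm$, and (3) applies.

In (c), every example has $|f(x_\mu)|\ge1/2$. Because the inputs sum to zero and span $\mathbb R^D$, every row $w$ of $W_1$ satisfies
$$\sum_\mu\phi(w^\top x_\mu)=\tfrac12\sum_\mu|w^\top x_\mu|\ge c\|w\|.$$
Apply Cauchy–Schwarz and sum over the rows. Some $\mu$ then has $\|\phi(W_1x_\mu)\|^2\ge cm$, and (3) applies again.

**Step 3: steps are short.** Suppose $p_t\ge c_0N$, so that $m_t\ge c_0N$. If $\theta_t$ fits, then (2) and (6) give
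$$\|\Delta W_l\|_F^2\le2K^2\mathcal L_t/\lambda_t\le CK^2N^{-1/(L-1)}\mathcal L_t .$$
If $\theta_t$ does not fit and we are in (c), then $\eta_t\le N^{-1/(L-1)}$, and (2) gives the same bound. If it does not fit and we are in (a) or (b), Lemma 3.3 and $\rho^2\le C\mathcal L_t$ give
$$\|\Delta W_l\|_F^2\le CK^2N^{-1/(L-1)}\mathcal L_t^{1/(L-1)} .$$

Fitting points have $\mathcal L\le n/8$, and all other points have $\mathcal L>1/8$. In all cases, therefore,
$$\|\Delta W_l\|_F^2\le CK^2N^{-1/(L-1)}\psi(\mathcal L_t),$$
where $\psi(x)=\min\{x,x^{1/(L-1)}\}$ in (a) and (b), and $\psi(x)=x$ in (c).

**Step 4: conclusion.** If the constant in the theorem is small enough, (6) forces $p_T\le m_T<c_0N$. Let $\tau\le T$ be the first time with $p_\tau<c_0N$. By (5) and Step 3,
$$c_0N\le p_0-p_\tau\le CK^2N^{-1/(L-1)}\sum_{t<\tau}\psi(\mathcal L_t).\qquad∎$$

## C Proof of Theorem 4.1

### C.1 A common form

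Let $F(\theta)=W_L\cdots W_1\in\mathbb R$, $r=F-y$ and $\mathcal L=r^2/2$. SP is the case $y=1$.

In the $\gamma$-family, divide every matrix by $\sqrt N$. The run becomes gradient descent on $r^2/2$ with $y=\gamma/\sqrt N$, with the same $\eta_t$ and the same sharpness. The original cost is $N/\gamma^2$ times the new one. In both cases, fitting means $|r|\le y/2$.

Put $g=\nabla F$ and $\Theta=\|g\|^2=\sum_lG_l$. From (2) and $\nabla^2\mathcal L=gg^\top+r\nabla^2F$,
$$\lambda\ge\Theta/L,\qquad|\lambda-\Theta|\le|r|\,\|\nabla^2F\|_{\rm op}.\tag{7}$$

Let $\sigma^2=\Theta(\theta_0)$. Each square Gaussian layer multiplies the squared norm of an independent vector by $\chi^2_N/N$. With the usual operator norm bound, this shows that the following hold with high probability.

- Under SP: $\|W_1\|^2=(1+o(1))N$, $\|W_l\|_{\rm op}\le3$ for $l\ge2$, $\sigma^2=(L-1+o(1))N$, and $0<|r_0|\le\log N$.
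- In the $\gamma$-family: $\|W_l\|_{\rm op}\le3$ for all $l$, $\sigma^2=L+o(1)$, and $0<|r_0|\le y+N^{-1/3}$.

On the unit ball around $\theta_0$ we then have $\|\nabla^2F\|_{\rm op}\le\beta$. Here $\beta=C\sqrt N$ under SP and $\beta=C$ in the $\gamma$-family, with $C$ chosen so that $\beta\ge\sigma$.

For $0<\varepsilon\le1/2$, let $\mathcal B_\varepsilon$ be the ball of radius $\varepsilon\sigma/\beta$ around $\theta_0$. On it,
$$(1-\varepsilon)\sigma\le\|g\|\le(1+\varepsilon)\sigma.$$

Set $\nu=g/\Theta$ and $\pi=\theta-r\nu$. Every gradient step $\Delta$ is parallel to $\nu$, so $\Delta=(g^\top\Delta)\nu$. Marking the new point with $+$, we obtain the exact identity
$$\pi^+-\pi=-(r^+-r-g^\top\Delta)\,\nu-r^+(\nu^+-\nu).\tag{8}$$

### C.2 The lower bounds

Part 1 follows from Theorem 3.1(a). For the other parts we use the following lemma.

**Lemma C.1.** *A $K$-stable run that leaves $\mathcal B_{\varepsilon/2}$ has $\sum_{t=0}^Tr_t^2\ge c\sigma^4/\beta^2$, where $c>0$ depends only on $\varepsilon$, $K$ and $L$.*

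*Proof.* Suppose the sum is at most $\delta^2\sigma^4/\beta^2$. Let $\tau$ be the first exit time. For $t<\tau$, (7) gives
$$\|\Delta_t\|\le2KL|r_t|/\sigma\le2KL\delta\sigma/\beta.$$
For small $\delta$, all steps up to time $\tau$ therefore stay in $\mathcal B_\varepsilon$.

On that ball $\|\nu\|\le2/\sigma$, and $\nu$ is $4\beta/\sigma^2$-Lipschitz. By (8),
$$\|\pi_{t+1}-\pi_t\|\le\frac\beta\sigma\|\Delta_t\|^2+\frac{4\beta}{\sigma^2}|r_{t+1}|\,\|\Delta_t\|\le\frac{C\beta}{\sigma^3}(r_t^2+r_{t+1}^2).$$
Also $\|\theta_t-\pi_t\|\le2\delta\sigma/\beta$ for $t\le\tau$. Hence $\|\theta_\tau-\theta_0\|\le(2C\delta^2+4\delta)\sigma/\beta$. For small $\delta$ this contradicts the definition of $\tau$. ∎

By (7), a fitting point in $\mathcal B_\varepsilon$ satisfies
$$(1-\varepsilon)^2\sigma^2-\beta y/2\ \le\ \lambda\ \le\ (1+\varepsilon)^2\sigma^2+\beta y/2.$$

Under SP with $L\ge3$ and $\varepsilon=1/4$, this gives $\lambda>N$ for large $N$. Since $\sigma^4/\beta^2\asymp N$, the lower bound in part 2 follows.

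In the $\gamma$-family, take $\varepsilon$ and the bound on $y=\gamma/\sqrt N$ small enough that the interval lies strictly on the same side of $\Lambda$ as $L$. Since $\sigma^4/\beta^2\asymp1$, rescaling the cost gives both lower bounds in part 3.

### C.3 A schedule that follows a flow

Let $\Pi=I-gg^\top/\Theta$. On the set $\{F=y\}$, consider the flow and the clock
$$\dot\theta=-\Pi\nabla\log\Theta,\qquad B(s)=\int_0^s\Theta\,ds' .\tag{9}$$
As in (3), $\prod_{l=1}^LG_l\ge y^{2(L-1)}$, so
$$\Theta\ge\Theta_{\min}:=Ly^{2(L-1)/L}.$$
Moreover $\frac d{ds}\log\Theta=-\|\dot\theta\|^2$. By Cauchy–Schwarz, the path up to time $s$ has length at most
$$\sqrt{s\log(\Theta(0)/\Theta_{\min})}.\tag{10}$$
In particular, the flow exists for all $s\ge0$.

**Lemma C.2.** *Let $K>2$ and $0<|r_0|\le\sigma^2/(8\beta)$. There is $\theta_*\in\mathcal B_{1/2}$ with $F(\theta_*)=y$ and $\|\theta_*-\theta_0\|\le4|r_0|/\sigma$ that has the following property. If the flow (9) from $\theta_*$ has $\Theta(s)<\Lambda$, then some $K$-stable run from $\theta_0$ ends at a fitting point with $\lambda_T\le\Lambda$, at cost at most $2r_0^2+B(s)/2+1$.*

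*Proof.* First use $\eta_t=1/(2\Theta)$. Inside $\mathcal B_{1/2}$ the step has length at most $|r_t|/\sigma$, so
$$|r_{t+1}-r_t/2|\le\beta r_t^2/(2\sigma^2)\le|r_t|/4 .$$
By induction, the residuals are nonzero and decay by a factor of at least $3/4$, and the total displacement is at most $4|r_0|/\sigma$. The iterates therefore stay in $\mathcal B_{1/2}$ and converge to a solution $\theta_*$. By (7) these steps are $2$-stable. They cost at most $2r_0^2$.

Stop this phase at a late time, when $|r|=\rho$ is small. From now on $N$ is fixed, $\rho\to0$, and error terms are uniform on a compact neighborhood of the flow path up to time $s$.

A step of bounded size $\eta$ gives $r^+=r(1-\eta\Theta+O(\rho))$. By the intermediate value theorem, some $\eta=2/\Theta+O(\rho)$ gives $r^+=-r$. Use this step size at every iteration. By (7), $\eta\lambda=2+O(\rho)\le K$.

We have $\Delta=-2r\nu+O(\rho^2)$. With $H=\nabla^2F$, the derivative of $\nu$ along $\nu$ is
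$$D\nu[\nu]=\frac{Hg}{\Theta^2}-\frac{2(g^\top Hg)g}{\Theta^3}.$$
Substituting in (8) and using $\nabla\Theta=2Hg$,
$$\pi^+-\pi=-2\rho^2\big[(\nu^\top H\nu)\nu+D\nu[\nu]\big]+O(\rho^3)=-\rho^2\,\frac{\Pi\nabla\Theta}{\Theta^2}+O(\rho^3).$$

Since $\pi=\theta+O(\rho)$, this is an Euler scheme of step $\rho^2$ for the flow (9), written in the clock $B$. By the discrete Grönwall inequality, the iterates stay in the neighborhood, and after $\lceil B(s)/\rho^2\rceil$ steps they are within $o(1)$ of $\theta(s)$. Each step costs $\rho^2/2$, and the final sharpness is $\Theta(s)+o(1)$. ∎

### C.4 Layer imbalances along the flow

Set $z_L=b_0=y$, and let hats denote unit vectors. Define
$$q_l=G_l/\Theta,\qquad m_l=\|z_l\|^2\|b_l\|^2.$$
Then $\sum_lq_l=1$, $m_l\ge y^2$ and $m_0=m_L=y^2$. For $1\le l<L$, put
$$A_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top,\qquad Z_l=q_{l+1}\hat z_l\hat z_l^\top-q_l\hat b_l\hat b_l^\top .$$
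Since $b_l^\top z_l=y$,
$$\|Z_l\|_F^2=(q_{l+1}-q_l)^2+2q_lq_{l+1}(1-y^2/m_l).\tag{11}$$

**Lemma C.3.** *Along (9), the following hold for $1\le j,l<L$, where $M_j=\max_{k\ge j}\|W_k\|_{\rm op}$.*

1. $\dot A_l=4Z_l$.
2. $\frac d{ds}\log\Theta\le-2\|Z_l\|_F^2/M_l^2$.
3. $\frac d{ds}\sum_{k\ge j}\|A_k\|_F^2\le8(m_{j-1}-y^2)/\Theta$. *For $j=1$ the right side is zero.*
4. $M_j^2\le2\sum_{k\ge j}\|A_k\|_{\rm op}+\min_{k\ge j}\omega_k$, *where $\omega_k=\|b_{k-1}\|^2/\|b_k\|^2$ for $1\le k\le L$.*

*Proof.* For a symmetric matrix $\xi$, replace $(W_l,W_{l+1})$ by $(e^{\epsilon\xi}W_l,W_{l+1}e^{-\epsilon\xi})$. This preserves $F$. It maps $z_l$ to $e^{\epsilon\xi}z_l$ and $b_l$ to $e^{-\epsilon\xi}b_l$, and fixes the other vectors. Its tangent $Y_\xi=(\xi W_l,-W_{l+1}\xi)$ thus satisfies
$$-\langle Y_\xi,\dot\theta\rangle=\langle Y_\xi,\nabla\log\Theta\rangle=2\langle\xi,Z_l\rangle .$$
Part 1 follows because $\langle\xi,\dot A_l\rangle=-2\langle Y_\xi,\dot\theta\rangle$. For part 2, take $\xi=Z_l$ and use $\|Y_\xi\|\le\sqrt2M_l\|\xi\|_F$.

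By Cauchy–Schwarz, $\|W_l^\top\hat z_l\|\ge\|z_l\|/\|z_{l-1}\|$ and $\|W_{l+1}\hat b_l\|\ge\|b_l\|/\|b_{l+1}\|$. Hence
$$\hat z_l^\top A_l\hat z_l\le\frac{m_{l+1}}{G_{l+1}}-\frac{m_l}{G_l},\qquad
\hat b_l^\top A_l\hat b_l\ge\omega_{l+1}-\omega_l=\frac{m_l}{G_{l+1}}-\frac{m_{l-1}}{G_l}.\tag{12}$$
It follows that
$$\Theta\langle A_l,Z_l\rangle\le m_{l+1}+m_{l-1}-m_l\Big(\frac{G_{l+1}}{G_l}+\frac{G_l}{G_{l+1}}\Big)\le m_{l+1}-2m_l+m_{l-1}.$$
Summed over $l=j,\dots,L-1$, the right side telescopes to
$$(m_L-m_{L-1})+(m_{j-1}-m_j)\le m_{j-1}-y^2.$$
Since $\frac d{ds}\|A_l\|_F^2=8\langle A_l,Z_l\rangle$, this proves part 3.

For part 4, let $\alpha=\sum_{k\ge j}\|A_k\|_{\rm op}$. Consecutive squared operator norms differ by at most $\|A_k\|_{\rm op}$, so $M_j^2\le\|W_L\|^2+\alpha$. By (12), $\|W_L\|^2=\omega_L\le\omega_k+\alpha$ for all $k\ge j$. ∎

Write $E_l=A_l(s)-A_l(0)$. By part 1, $E_l$ has nuclear norm at most $4s$. Expanding the square,
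$$\|E_l\|_F^2\le\|A_l(s)\|_F^2-\|A_l(0)\|_F^2+8s\,\|A_l(0)\|_{\rm op}.\tag{13}$$

**Lemma C.4 (All layers on one scale).** *Let $\varepsilon>0$, and suppose all layers have operator norm at most $M$ at $s=0$. Then the flow reaches $\Theta\le(1+\varepsilon)\Theta_{\min}$ with $B\le C\,\Theta(0)M^2$, where $C$ depends only on $L$ and $\varepsilon$.*

*Proof.* Part 3 with $j=1$ and (13) give $\sum_l\|E_l\|_F^2\le CM^2s$. Also $\prod_k\omega_k=y^2\le M^{2L}$. By part 4,
$$M_1(s)^2\le CM^2(1+\sqrt s/M).$$

We have the identity
$$\Theta^L\prod_{l=1}^Lq_l=\prod_{l=1}^{L-1}m_l.$$
If all the $Z_l$ are small, then by (11) each $q_l$ is close to $1/L$ and each $m_l/y^2$ is close to $1$. In that case $\Theta/\Theta_{\min}$ is close to $1$. Therefore $\max_l\|Z_l\|_F\ge c$ for as long as $\Theta>(1+\varepsilon)\Theta_{\min}$.

During that time, part 2 gives
$$\frac d{ds}\log\Theta\le-\frac{c}{M^2(1+\sqrt s/M)},\qquad\text{so}\qquad\Theta(s)\le C\,\Theta(0)\,e^{-c\sqrt s/M}.$$
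The target is thus reached in finite time. Integrating over $s$ bounds $B$. ∎

**Lemma C.5 (A large first layer).** *Let $L\ge3$ and $y=1$. Suppose that at $s=0$ we have $\|W_1\|^2\in[N/2,2N]$, $M_2\le4$ and $\Theta\le C_0N$. For large $N$, the flow reaches a point with $\Theta\le C_1N^{1/(L-1)}$ and $M_1^2\le3N$, with $B\le CN$. The constants depend only on $L$ and $C_0$.*

*Proof.* Consider times $s\le N^{1/4}$. By (10), the path has length at most $CN^{1/8}\sqrt{\log N}$. In particular, $z_1=W_1$ keeps $\|z_1\|^2\in[N/3,3N]$.

Let $u$ be a unit vector orthogonal to $z_1(s)$. For $s'\le s$ we have $(u^\top\hat z_1(s'))^2\le CN^{-3/4}\log N$. By part 1 of Lemma C.3,
$$\|W_2(s)u\|^2=u^\top A_1(s)u\le16+4\int_0^s(u^\top\hat z_1(s'))^2\,ds'\le17 .$$
So $b_1=W_2^\top b_2$ has component $1/\|z_1\|$ along $\hat z_1$, and its orthogonal component has norm at most $\sqrt{17}\|b_2\|$. This gives
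$$m_1\le1+17G_2,\qquad q_1=\frac{m_1}{\|z_1\|^2\Theta}\le\frac CN .$$

Part 3 with $j=2$ and (13) now give $\sum_{l\ge2}\|E_l\|_F^2\le Cs$. Moreover,
$$\prod_{k\ge3}\omega_k=\|b_2\|^2\le\Theta/\|z_1\|^2\le C.$$
By part 4, $M_2(s)^2\le C(1+\sqrt s)$.

Suppose $\|Z_l\|_F$ is below a small constant for all $2\le l<L$. Since $q_1\le C/N$, (11) gives $q_l\ge1/(2L)$ for $l\ge2$, and $m_l\le2$ for $2\le l<L$. The identity
$$\Theta^{L-1}\prod_{l=2}^Lq_l=\|z_1\|^2\prod_{l=2}^{L-1}m_l$$
then gives $\Theta\le C_1N^{1/(L-1)}$ for a suitable $C_1$.

Until this level is reached, some $Z_l$ with $l\ge2$ is therefore bounded below in norm. Part 2 gives $\Theta(s)\le CNe^{-c\sqrt s}$. The level is reached by time $C\log^2N<N^{1/4}$, and integrating gives $B\le CN$. At that time $M_2^2\le C\log N$, so $M_1^2\le3N$. ∎

### C.5 The upper bounds

The hypothesis of Lemma C.2 holds under SP for large $N$. It also holds in the $\gamma$-family when $\gamma/\sqrt N$ is below a small constant.

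Under SP, $2r_0^2=o(N)$ and $\|\theta_*-\theta_0\|=o(1)$. For $L\ge3$, Lemma C.5 applies at $\theta_*$ and proves the upper bound in part 2.

Now continue the flow using Lemma C.4, with $M^2=3N$, $\Theta(0)\le C_1N^{1/(L-1)}$ and $\varepsilon=1/(2L)$. It reaches $\Theta\le L+1/2$ with an additional $B\le CN^{L/(L-1)}$. For $L=2$, Lemma C.4 applies directly at $\theta_*$ and gives $B\le CN^2$. This proves part 1.

In the $\gamma$-family, take the bound on $y$ small enough that $2\Theta_{\min}<\Lambda$. Lemma C.4 with $M=4$ and $\varepsilon=1$ gives a bounded cost in the rescaled problem. The original cost is thus at most $CN/\gamma^2$. This proves part 3. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

Let $(U,b)=(E,V)/\sqrt{ND}$ in the $\gamma$-family, and $(U,b)=(E,V)$ under SP. Then $e=UU^\top$, $v=\|b\|^2$ and $p:=Ub=\kappa w$. With $s=\eta\kappa(w-w_*)\in\mathbb R^D$, one step is
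$$U^+=U-sb^\top,\qquad b^+=b-U^\top s .$$

We have $Q=\|U^\top U-bb^\top\|_F^2$. In one step, the matrix inside the norm changes by $\|s\|^2bb^\top-U^\top ss^\top U$. Put
$$\alpha=s^\top es,\qquad\beta=v\|s\|^2,\qquad\chi=s^\top p.$$
Expanding the square gives
$$Q-Q^+=2\|es\|^2+2v^2\|s\|^2-2\|s\|^2\|p\|^2-2\chi^2-\alpha^2-\beta^2+2\|s\|^2\chi^2 .$$
Next, $p^+-p=-es-(v-\chi)s$, so
$$\|p^+-p\|^2=\|es\|^2+v^2\|s\|^2-2\chi\beta+\chi^2\|s\|^2+2v\alpha-2\chi\alpha .$$
Combining the two,
$$2\|p^+-p\|^2-(Q-Q^+)=(\alpha-2\chi)^2+(\beta-2\chi)^2+4(v\alpha-\chi^2)+2(\|s\|^2\|p\|^2-\chi^2).$$
The last two terms are nonnegative by Cauchy–Schwarz, since $\chi=(U^\top s)^\top b=s^\top p$. This proves the one-step inequality.

We have $\|w_{t+1}-w_t\|^2\le4(\mathcal L_t+\mathcal L_{t+1})$. Summing over $t$ gives $Q_0-Q_T\le16\kappa^2\mathcal C$.

Finally, the sharpness is the top Hessian eigenvalue of $\frac12\|Ub-\kappa w_*\|^2$ in the variables $(U,b)$. The two diagonal blocks of this Hessian have top eigenvalues $v$ and $\lambda_{\max}(e)$. Both are at most $\lambda$, so $Q_T\le(D+1)\lambda_T^2$. ∎

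### D.2 Proof of Corollary 5.2

Under SP, the law of large numbers gives $De/N\to I_D$, while $v$ and $w$ are bounded in probability. Hence $Q_0=(1+o(1))N^2/D$. In the $\gamma$-family, $e\to I_D/D$, $v\to1/D$ and $p\to0$, so $Q_0\to(D+1)/D^2$. This proves the two inequalities.

For the last claim, follow the flow (9) with $L=2$ and $y=1$, starting from the point $\theta_*$ of Lemma C.2. Here $\Theta=e+v$ and $Q=\|A_1\|_F^2=e^2+v^2-2$. Part 1 of Lemma C.3 gives
$$\dot Q=-8Q/\Theta,\qquad\tfrac d{ds}(e-v)=-4(e-v)/\Theta .$$
So $(e-v)^2/Q$ is constant along the flow, and its initial value is $1-o(1)$. Therefore
$$\Theta^2=2Q+4-(e-v)^2=(1+o(1))Q+4 .$$

Run the flow until $Q=1$, at which point $\Theta<3$. Since $dB=-\Theta^2\,dQ/(8Q)$,
$$B=(1+o(1))\frac{Q(0)}8+\tfrac12\log Q(0)=(1+o(1))\frac{N^2}8 .$$
Lemma C.2 gives $\mathcal P_K(3)\le(1+o(1))N^2/16$, which matches the lower bound. ∎
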